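# A Large Lexical Category Lets Sigmoidal Recurrent Networks Learn One-Counter Languages Exactly from an Open Set of Initial Weights

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A learner hears finitely many sentences and comes to command infinitely many. Whether a simple recurrent network (SRN) trained by error-backpropagation can do the same for a recursive grammar has been asked since the early experiments with these networks (Elman, 1990; Rodriguez et al., 1999).

Sakurai and Shinozawa (Sakurai & Shinozawa, 2008) divided productivity into recursiveness and systematicity and examined the two separately. They built a sigmoidal recognizer for $\{a^nb^n\}$, but it depends on an exact coincidence: a fixed point of one input map must lie on a stable manifold of the other. They left learnability open and suggested that this instability may disqualify the SRN as a model of language learning. The objection is serious. For $\{a^n\#b^n\}$, the exact recognizers have measure zero at every width (Proposition 6).

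We prove that backpropagation can nevertheless converge to an exact recognizer with positive probability, and that systematicity can lead it there. Take a real-time deterministic one-counter language, and let each sentence end with a word from a large category of interchangeable words. Train a sufficiently wide SRN on the membership labels of all strings up to a sufficient finite length. From an open set of initial weights, gradient descent converges to a network that is correct on **all strings of all lengths**, with a fixed margin. For $a^nb^n$, training length six suffices. If the hidden weights have a small enough learning rate, one open set serves any given finite family of such languages, and the data decide which one is acquired.

The result is an existence theorem. The open set may be very small, and its networks already contain approximate counters. The category must be large compared with the width. Negative examples and exact arithmetic are used, and exactness is reached in the limit of training.

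The proof has two parts. The first concerns recursion and constructs counters whose weights have a special arithmetic form. The second concerns systematicity and shows that equal labels for interchangeable words force nearby weights to take exactly these values.

## 2. Productivity and exact learnability

For linear recurrent networks, fitting short sequences can determine the behaviour on all sequences (Hardt et al., 2018; Fanthomme & Monasson, 2021). For nonlinear counters the evidence has been negative. Trained networks fail on long strings (El-Naggar et al., 2022), and hand-built correct networks need not be optima of the usual objectives (El-Naggar et al., 2023; Lan et al., 2024). Exact solutions have been obtained by a non-gradient search for short descriptions (Lan et al., 2022) and by training controllers with an external environment (Papazov et al., 2026). We know of no earlier proof that gradient descent on a finite sample takes an open set of sigmoidal SRNs to exact recognizers of a non-regular language.

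An SRN of width $d$ computes

$$h(\varepsilon)=0,\qquad h(ux)=\sigma(Wh(u)+e(x)),\qquad o(u)=v\cdot h(u)+c. \tag{1}$$

Here $u$ is a string, $x$ is a word, $\varepsilon$ is the empty string, and $\sigma(z)=(1-e^{-z})/(1+e^{-z})=\tanh(z/2)$ acts componentwise. We call $W,e$ the *hidden weights* and $v,c$ the *output weights*. Together they form $\theta$. The network is fully connected and every weight is trained.

Let $K$ and $T$ be disjoint nonempty finite vocabularies, and let $\Sigma=K\cup T$. For $L\subseteq K^+$, the target language is $LT=\{wt\mid w\in L,\ t\in T\}$. The sample $\mathcal S$ consists of the nonempty strings over $\Sigma$ of length at most $N$, with labels $y(u)=1_{LT}(u)$. Put $\Phi(\theta)=(o(u))_{u\in\mathcal S}$. Learning is gradient descent on the squared error:

$$\mathcal L(\theta)=\frac{\|\Phi(\theta)-y\|^2}{2|\mathcal S|},\qquad \theta_{k+1}=\theta_k-\Lambda\nabla\mathcal L(\theta_k). \tag{2}$$

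The diagonal matrix $\Lambda$ assigns the rate $\alpha$ to the output weights and $\alpha'$ to the hidden weights.

Let $\mathbb L=\{\log\rho\mid\rho\in\mathbb Q,\ \rho>0\}$. This is a dense additive group on which $\sigma$ is rational, because $\sigma(\log\rho)=(\rho-1)/(\rho+1)$.

**Definition 1.** An SRN is *log-rational* if the entries of each $e(x)$ lie in $\mathbb L$ and those of $W$ are rational multiples of elements of $\mathbb L$. A language $L\subseteq K^*$ is *admissible* if there are a log-rational SRN and a continuous function $\chi$ on its closed state cube such that $\chi(h(u))=1_L(u)$ for all $u\in K^*$.

Fix a tolerance $0<\eta<1/2$. A run of (2) *learns* $L$ if it converges geometrically to a network with zero training error and

$$|o(u)-1_{LT}(u)|<\eta\qquad\text{for every }u\in\Sigma^*.$$

**Theorem 2.** Let $\mathcal A$ be a finite family of nonempty admissible languages in $K^+$. Let $N\ge5$ be so large that each function in the span of their indicators is determined by its values on strings of length at most $N-4$. There are $d_0$ and $D$ such that, whenever $d\ge d_0$ and $|T|\ge Dd$, the following hold for some $\alpha_0>0$.

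(a) For each $L\in\mathcal A$ there is a nonempty open set of initial weights from which (2) learns $L$ for all $0<\alpha'\le\alpha\le\alpha_0$. In particular, the rates may be equal.

(b) For each $0<\alpha\le\alpha_0$ there are $\alpha_1>0$ and a single nonempty open set of initial weights from which, for all $0<\alpha'\le\alpha_1$, (2) learns whichever $L\in\mathcal A$ supplies the labels.

## 3. Recursion

In this section we show that Theorem 2 applies to one-counter languages. We also show that exact recognizers can have measure zero.

### 3.1 Background

The recognizer of (Sakurai & Shinozawa, 2008) makes one eigenvalue the exact reciprocal of another, and its weights are not log-rational. We store the count instead as the ratio of two small activations that share an inexact gain. Feedback keeps them small enough for distortion to be summable, and large enough to be read when the count is low.

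The idea of keeping a sigmoidal counter in motion so that it can be refreshed is from (Kilian & Siegelmann, 1996). Multiplication by finite differences of the activation is standard (Pinkus, 1999).

### 3.2 Preliminaries

**Theorem 3 (Hornik, 1991).** Let $\phi$ be bounded, nonconstant and $C^k$, with $k\ge0$. Linear combinations of functions $\phi(\ell(\xi))$, with $\ell$ affine, approximate every $C^k$ function and its derivatives up to order $k$ uniformly on compact sets.

By continuity, all coefficients may be drawn from prescribed dense sets.

A *real-time deterministic one-counter automaton* has finitely many states and a counter $k\ge0$, initially zero. The state, the input letter and the test "$k=0$" determine the next state and an increment $\Delta\in\{-1,0,1\}$. The state and the same test determine acceptance. Examples of accepted languages are $\{a^nb^n\}$, $\{a^n\#b^n\}$ and the balanced strings over one pair of brackets.

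We split the counter as $k_1+k_2=k+2k_0+4$, where $k_0$ is a constant and initially $k_1=k_2=k_0+2$. One part is the *donor*. At each step, if the donor is at most $k_0+1$, the roles are first exchanged, and we say that the former donor is *refreshed*. The current donor then loses 2 and the other part gains $2+\Delta$.

Thus $k_i\ge k_0$, and $k_i$ changes by at most 3 per step. Between consecutive refreshes of the same part, and before its first refresh, each of $k_1,k_2$ consists of at most two strictly monotone runs.

The *control state* $\gamma$ records the automaton state, the donor, and both numbers $\min(k_i,k_0+5)$. It determines acceptance. With the input letter, it determines both increments and the new value of any refreshed part. The next control state is determined by $\gamma$, the letter and the numbers $\min(k_i,k_0+7)$.

### 3.3 Control of the common gain

Each part uses positive variables $X,Y,S_+,S_-$ and a real variable $b$. In this subsection $k$ denotes the value of that part. A prime marks the next time step, and $P\approx Q$ means $Q/2\le P\le2Q$. Let sat clip to $[-1,1]$, and put $\operatorname{ramp}(S)=\max(0,\min(1,S-1))$ and $\beta=\operatorname{sat}(2b)$. Consider the rules

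$$\begin{aligned}
&X\approx2^{-k}Y,\qquad Y'\approx2^{A\beta}Y,\\
&S_+'\approx2^{(2\beta-1)M}S_++Y^2,\qquad S_-'\approx2^{(-2\beta-1)M}S_-+X,\\
&|b'-\operatorname{sat}(\beta-2\operatorname{ramp}S_++2\operatorname{ramp}S_-)|\le1/2.
\end{aligned}\tag{3}$$

Initially $Y=2^{-k}$, $X=S_+=S_-=4^{-k}$ and $b=1$. The variables $S_\pm$ act as alternating timers.

**Lemma 4.** Let $A$ be a sufficiently large integer, $M=A^2$ and $k_0=A^3$. For as long as (3) holds,

$$4^{-k}\le Y\le2^{-k/2},\qquad S_\pm\le2^{4M}.$$

**Proof.** All implied constants are absolute. Put $z=-\log_2Y$, $F_+=Y^2$ and $F_-=X$. Each $F_\pm$ changes by a factor of at most $2^{3A}$ per step, so $F_\pm\le2^{3A+1}S_\pm$ at all times. Hence $S_\pm'\le2^{M+2}S_\pm$ always, and $S_\pm'\ge2^{M-1}S_\pm$ when $\beta=\pm1$. When $\beta=\mp1$, the ratio $Q=S_\pm/F_\pm$ satisfies

$$Q'\le2^{-5M/2}Q+2^{3A+1}. \tag{4}$$

Suppose that at some time $\beta=1$, $S_+\le2^{3M}F_+$, $S_-\le2^{4M}$ and $z/k\in[1/2,2]$. Then $\beta$ stays 1 up to the first time $t$ at which $S_+>1$. This takes $(2z/M)(1+O(1/A))$ steps. The numbers $2z$ and $z+k$ are within a factor $3/2$ of each other, so (4) gives $S_-\le2^{3A+3}F_-$ at time $t$.

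At time $t+1$ we have $S_+\ge2$ and $S_-\le1$. Whatever $\beta$ is then, at time $t+2$ we have $\beta=-1$, $S_-\le2^{3M}F_-$ and $S_+\le2^{3M+6}\le2^{4M}$. The same argument with the signs exchanged restores the original conditions on $\beta,S_\pm$ after $((z+k)/M)(1+O(1/A))$ further steps.

The whole cycle lasts $O(k/A^2)$ steps. During it, $z$ varies by $O(k/A)$ and $k$ by $O(k/A^2)$. Apart from the switching steps, $z$ falls by $A+O(1)$ per step in the first half and rises at that rate in the second. Its net change is therefore $(k-z)/A+O(k/A^2)$, and $\rho=z/k$ is replaced by

$$\rho+(1-\rho)/A+O(1/A^2).$$

For large $A$, induction gives $\rho\in[3/4,5/4]$ at the start of every cycle and $\rho\in[1/2,2]$ throughout. □

### 3.4 A recognizer with log-rational weights

**Theorem 5.** Every Boolean combination of real-time deterministic one-counter languages is admissible.

**Proof.** Networks can run side by side, so one automaton suffices. Let $\xi$ collect the variables of both parts and a vector $q$ that approximates the one-hot vector $\mathbf e_\gamma$. Initially $q=\mathbf e_\gamma$, and the initial value $\xi_0$ is rational, with common denominator $n$.

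We write each update as a rational combination of terms $\sigma(\ell)$, where $\ell$ is affine in $\xi$ and the one-hot input $x$, with coefficients in the dense group $n\mathbb L$. Give each term a hidden unit, and add a constant unit $\sigma(\log3)=1/2$ to cancel $\xi_0$. Then $\xi=\xi_0+Ch$ with $C$ rational, and the SRN is log-rational.

*Multiplication.* Fix $0\ne\lambda\in n\mathbb L$ and put $\tau(z)=\sigma(z+2\lambda)-2\sigma(z+\lambda)+\sigma(z)$. By Theorem 3, rational combinations $G=\sum c_j\tau'(\ell_j)$ approximate any continuous gain. We fix all gains first. We then choose a small positive $\delta\in n\mathbb L$ and a rational $\nu$ with $\nu\delta$ close to 1. For a positive variable $Z$,

$$\langle G,Z\rangle:=\nu\sum_jc_j[\tau(\ell_j+\delta Z)-\tau(\ell_j)]=\nu\delta Z\,(G+O(\delta Z)).$$

Set $Y'=\langle G,Y\rangle$, where $G(b)$ closely approximates $2^{A\beta}$ on $|b|\le3/2$. Treat the first terms of $S_\pm'$ in the same way. Their second terms are supplied by a rational multiple of $\sigma(\lambda+\delta Y)+\sigma(\lambda-\delta Y)-2\sigma(\lambda)$ and by $2\nu\sigma(\delta X)$. These equal $Y^2$ and $X$ up to small relative errors. Theorem 3 supplies $b'$ directly.

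*Counting.* Define $\langle G,Z\rangle_{\gamma,a}$ by replacing $\tau(z)$ with

$$\sigma(z+\lambda q_\gamma+\lambda x_a)-\sigma(z+\lambda q_\gamma)-\sigma(z+\lambda x_a)+\sigma(z).$$

This equals $\tau(z)$ if $q_\gamma=x_a=1$, and vanishes if either is zero. Set $X'=\sum_{\gamma,a}\langle G_{\gamma,a},X\rangle_{\gamma,a}$. For the current $\gamma$ and $a$, and with $\zeta=\|q-\mathbf e_\gamma\|$,

$$X'=\nu\delta X\,(G_{\gamma,a}+O(\delta X+\zeta)).$$

At an ordinary step of part $i$, take exactly $G_{\gamma,a}=2^{k_i-k_i'}G$. At a refresh, let $G_{\gamma,a}$ approximate $2^{-k_i'}G(b)Y/X$ within a factor $2^{1/8}$ for $(X,Y)\in Z_{k_i}$, where

$$Z_j=\{(X,Y)\mid4^{-j}\le Y\le2^{-j/2},\ |\log_2(Y/X)-j|\le1/4\}.$$

The error $\log_2(Y/X)-k_i$ then changes by $O(\delta Y+\zeta)$ at an ordinary step. After a refresh its size is at most $1/8+O(\delta+\zeta)$.

*Control.* Consider the sets $Z_{k_0},\dots,Z_{k_0+6}$ and

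$$Z_\infty=\{(X,Y)\mid0\le Y\le1,\ 0\le X\le2^{-k_0-7+1/4}Y\}.$$

They are compact and disjoint, and $Z_\infty$ contains the origin and all the other $Z_j$. The desired next one-hot vector is thus a locally constant function of $(q,X_1,Y_1,X_2,Y_2,x)$ on a fixed neighbourhood of a compact set. Approximate it there within $\kappa$ in $C^1$, and exactly at the finitely many points $(\mathbf e_\gamma,0,0,0,0,x)$.

Exactness can be arranged because our terms are rational at these points. By density, their rational combinations attain every rational vector of values there, so a small rational error can be removed by a proportionally small correction.

For small $\kappa$ we obtain

$$\zeta'\le\kappa,\qquad\zeta'\le C_0\kappa\,(\zeta+Y_1+Y_2),$$

with $C_0$ independent of $\kappa$. Near an exact point the second bound is the mean value theorem. Away from these points it follows from the first.

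*Induction.* Suppose that $(X_i,Y_i)\in Z_{k_i}$, $\zeta\le\kappa$ and (3) have held so far. Since the last refresh of a given part, or since the start, each $k_i$ has taken each value at most twice. Over that interval $\sum(Y_1+Y_2)\le4\sum_{j\ge k_0}2^{-j/2}\le1$, and hence $\sum\zeta=O(\kappa)$. The next counting error is at most $1/8+O(\delta+\kappa)\le1/4$. So (3) holds for one more step, and Lemma 4 restores the remaining bounds.

Finally, $q$ is affine in $h$ and stays within $\kappa$ of $\mathbf e_\gamma$. Membership is therefore a continuous function of $h$. □

### 3.5 Discussion on recursiveness

Call a network an *exact recognizer* if $o(u)>1/2$ holds precisely on the target language. A packing argument, like the one used for noisy networks in (Maass & Orponen, 1998), shows that fine tuning cannot in general be avoided.

**Proposition 6.** Let $L=\{a^n\#b^n\mid n\ge0\}$. For every $d$ and $T$, the exact recognizers of $LT$ have Lebesgue measure zero.

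**Proof.** Fix all weights except $e(\#)$. Let $\mathcal X$ be the Borel set of values of $e(\#)$, in a given ball, that yield exact recognizers. The vectors $z_n=Wh(a^n)$ are bounded and do not depend on $e(\#)$. From a preactivation in $z_n+\mathcal X$, the continuation $b^jt$ with $t\in T$ is accepted exactly when $j=n$. These infinitely many translates are therefore disjoint and lie in a bounded set, so $\mathcal X$ is null. Apply Fubini's theorem. □

Starting near a recognizer is thus not enough. Training has to remove certain errors in the weights completely.

## 4. Systematicity

In this section we prove Theorem 2. We construct a network in which the words of $T$ have different input vectors but equal outputs on the sample. Each input vector has two parts. One is a mark on a *ruler*, a finite set with many additive relations. The other is a *probe*, which changes the output if one of these relations is broken.

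Forcing equations on weights through data is familiar from hardness proofs for feed-forward training (Abrahamsen et al., 2021). Our use of the poles of $\sigma$ follows work on identifiability (Fefferman, 1994; see also Albertini & Sontag, 1993). Here the data are prescribed by the language and the network is recurrent.

Choose $L_1,\dots,L_m\in\mathcal A$ whose indicators form a basis of the span in Theorem 2, and put $y_i=1_{L_iT}$. We divide the hidden layer into $r$ *recurrent units* and $n=d-r$ *leaves*:

$$h(u)=\begin{pmatrix}g(u)\\ l(u)\end{pmatrix},\qquad e(x)=\begin{pmatrix}p(x)\\ f(x)\end{pmatrix},\qquad W=\begin{pmatrix}R&U\\ B&V\end{pmatrix}.$$

The constructed network has $U=V=0$. These blocks are trained like all the others.

### 4.1 Network architecture: the ruler

Run log-rational networks for $L_1,\dots,L_m$ side by side as units $3,\dots,r-1$. Add units $1$, $2$ and $r$, with zero input weights for the letters of $K$. Take distinct primes $\pi_1=3,\pi_2,\dots,\pi_r$. The only new nonzero connections are

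$$R_{11}=2\log3,\qquad R_{i2}=2\log\pi_i\ \ (i\ge2),\qquad R_{ri}=\log2\ \ (i\ge3).$$

On $K^*$, units 1 and 2 remain zero and the original networks run unchanged. Every column of $R$ is nonzero. For $p_*=(\log3,\log3,0,\dots,0)$ we have

$$s:=R\sigma(p_*)=(\log\pi_1,\dots,\log\pi_r).$$

Below, $\sigma'(p)$ denotes a diagonal matrix when $p$ is a vector, and $\mathbf e_1$ is the first coordinate vector.

**Lemma 7.** There is a finite set $E\subset\mathbb R^r$ with the following properties.

(i) Its points have positive first coordinate. It contains $p_*$, $(\log3)\mathbf e_1$, $(\log9)\mathbf e_1$ and $p(a)+s$ for all $a\in K$.

(ii) The functions $1,\sigma(p_1),\dots,\sigma(p_r)$ of $p\in E$ are linearly independent.

(iii) Given a matrix $\dot R$ and a map $\varphi:E\to\mathbb R^r$, put $\psi(q)=\dot R\sigma(q)+R\sigma'(q)\varphi(q)$. Suppose that

$$\varphi(p+R\sigma(q))=\varphi(p)+\psi(q)\quad\text{whenever }p,\ q,\ p+R\sigma(q)\in E. \tag{5}$$

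Then $\dot R=0$ and $\varphi=0$.

**Proof.** We first show that, for any $p$, the $3r+1$ sequences

$$1,\qquad\sigma(p_i+js_i),\qquad\sigma'(p_i+js_i),\qquad j\sigma'(p_i+js_i)\qquad(j=0,1,\dots) \tag{6}$$

are linearly independent. For large $j$, their combination with coefficients $c,\lambda_i,\mu_i,\nu_i$ equals

$$c+\sum_i\lambda_i+2\sum_i\sum_{k\ge1}(-1)^ke^{-kp_i}(\lambda_i-k\mu_i-k\nu_ij)\,\pi_i^{-kj}.$$

If this vanishes, its limit $c+\sum\lambda_i$ is zero. The numbers $\pi_i^k$ are distinct, and the smallest one whose bracket is a nonzero polynomial in $j$ would dominate as $j\to\infty$. So all brackets vanish, and hence all coefficients do.

Choose $q^1,\dots,q^r\in\mathbb L^r$ with positive first coordinates such that the $\sigma(q^i)$ are independent. Choose an integer $n_0>0$ with all $n_0R\sigma(q^i)\in\mathbb L^r$. Let $P_0$ consist of the points listed in (i), the $q^i$, and the points $p_*+n_0R\sigma(q^i)$. Choose $n_1$ so that the sequences (6) are independent on $0\le j\le n_1$ for every $p\in P_0$. Put

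$$P=\{p+js\mid p\in P_0,\ 0\le j\le n_1\}\subset\mathbb L^r.$$

The vectors $\sigma(q)$, $q\in P$, are rational, so their real linear relations have a basis of integer relations. Let $n_2$ exceed $n_0$, $n_1$ and the absolute values of the coefficients in this basis. Define

$$E=\Big\{p+\sum_{q\in P}j_qR\sigma(q)\ \Big|\ p\in P,\ j_q\in\{0,\dots,n_2\}\Big\}.$$

Properties (i) and (ii) hold by construction. For (iii), iteration of (5) gives

$$\varphi\Big(p+\sum j_qR\sigma(q)\Big)=\varphi(p)+\sum j_q\psi(q). \tag{7}$$

Apply (7) to the positive and negative parts of each basis relation. It follows that the $\psi(q)$ satisfy every linear relation of the $\sigma(q)$. Hence $\psi(q)=\Psi\sigma(q)$ on $P$ for some matrix $\Psi$. For $p\in P_0$ and $0\le j\le n_1$, this reads

$$(\Psi-\dot R)\,\sigma(p+js)=R\,\sigma'(p+js)\,(\varphi(p)+j\psi(p_*)).$$

The sequences (6) are independent and no column of $R$ is zero. Thus $\varphi=0$ on $P_0$ and $\psi(p_*)=0$, so $\varphi=0$ on $P$. Equation (7) at $p_*+n_0R\sigma(q^i)$ now gives $\dot R\sigma(q^i)=0$ for every $i$. Hence $\dot R=0$ and $\psi=0$ on $P$. By (7), $\varphi=0$ on $E$. □

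The words $x\in T$ will have $p(x)\in E$, with every point of $E$ used. Reading one makes $g_1$ positive. By concavity, $\sigma(2z\log3)\ge z$ on $[0,1/2]$, so $g_1$ then stays above a fixed positive constant. Consequently there are continuous functions $\chi_i$ on $[-1,1]^r$ with

$$\chi_i(g(u))=1_{L_i}(u)\qquad\text{for all }u\in\Sigma^*.$$

Let $H=\{g(u)\mid|u|\le N-1\}$. This finite set depends neither on the number of leaves nor on $|T|$.

### 4.2 Network architecture: the probes

Write $B_j$ for row $j$ of $B$. Given $v^1,\dots,v^m\in\mathbb R^n$, let $\mathcal V$ be their span. For $L\in\mathcal A$ with $1_L=\sum\lambda_i1_{L_i}$, put $v^L=\sum\lambda_iv^i$.

**Lemma 8.** For every $\eta'>0$ and all large $n$, there are $B,f^0,f^1,v^1,\dots,v^m$ such that:

(i) For $\iota=0,1$, the difference $v^i\cdot\sigma(Bg+f^\iota)-\iota\chi_i(g)$ has size less than $\eta'$ on $[-1,1]^r$ and is zero on $H$.

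(ii) $B$ has rank $r$, and each $B_j$ is injective on $H$.

(iii) For $\iota=0,1$, the matrix $(\sigma'(B_jg+f^\iota_j))_{g\in H,\,j\le n}$ has rank $|H|$.

(iv) There are disjoint sets $J_1,J_2,J_3$ of $m|H|$ leaves, on each of which the vectors $(v^i_j\sigma'(B_jg+f^1_j))_{i\le m,\,g\in H}$ are independent.

(v) No $v^L$ has a zero entry.

**Proof.** By Theorem 3, the leaf functions $(g,\iota)\mapsto\sigma(B_jg+f_j^\iota)$ have dense span as their parameters vary. The same holds for $\sigma'$. Determinants are analytic in the parameters, so the following conditions hold on an open dense set: property (ii); any $2|H|$ leaf functions are independent on $H\times\{0,1\}$; and any $|H|$ columns in (iii) are independent.

Fix a set $J_0$ of $2|H|$ leaves that are independent on $H\times\{0,1\}$. They can correct any error on that set at a proportional cost in the uniform norm. Add leaves that approximate each $\iota\chi_i(g)$ closely, and pad to $n$ leaves with zero output weights. Perturb into the open dense set, and let exactness determine the output weights on $J_0$. This gives (i)–(iii), and the other output weights remain free to vary slightly.

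Choose $J_1,J_2,J_3$ outside $J_0$. Each determinant in (iv) is a nonzero polynomial in the free weights, as one sees by assigning $|H|$ leaves to each $i$. Each entry of $v^L$ is a nonconstant affine function of the free weights. For entries in $J_0$, this follows from Cramer's rule and the independence of any $2|H|$ leaves. A small generic change therefore gives (iv) and (v). □

By (iv), the equations $v^i\cdot\sigma(Bg+f)=\chi_i(g)$, for $i\le m$ and $g\in H$, define a manifold near $f^1$. Let $\mathcal F$ be a neighbourhood of $f^1$ in this manifold on which (i), (iii) and (iv) hold with $f$ in place of $f^1$.

**Lemma 9.** There is a set $F\subset\mathcal F$ of at most $2n|H|+1$ points with the following properties.

(i) If $g\in H$ and $\sum_j\zeta_j\sigma'(B_jg+f_j)=0$ for all $f\in F$, then $\zeta=0$.

(ii) If $\sum_{g\in H}\omega^g\cdot\sigma(Bg+f)$ is constant on $F$, then every $\omega^g$ lies in $\mathcal V$.

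**Proof.** Consider the span of $1$ and the functions $\sigma(B_jg+f_j)$ and $\sigma'(B_jg+f_j)$ of $f$. Its dimension is at most $2n|H|+1$. Choose $F$ of at most that size so that a member of the span vanishing on $F$ vanishes on $\mathcal F$. Each hypothesis then says that a sum $\sum_j\phi_j(f_j)$ of analytic functions is constant on $\mathcal F$.

At each $f\in\mathcal F$ there are Lagrange multipliers $\mu_{i,g}(f)$ such that

$$\phi_j'(f_j)=\sum_{i,g}\mu_{i,g}(f)\,v^i_j\,\sigma'(B_jg+f_j)\qquad\text{for all }j. \tag{8}$$

The equations indexed by $J_1$ show that $\mu$ depends only on the coordinates in $J_1$. The same holds for $J_2$. The coordinates outside $J_3$ form a chart near $f^1$, so these two groups vary independently. Hence $\mu$ is constant near $f^1$.

Every $f_j$ belongs to the chart omitting $J_3$ or to the chart omitting $J_1$. Thus (8), with constant $\mu$, holds on an interval of $f_j$. It is therefore an identity of meromorphic functions.

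For fixed $j$, the functions $z\mapsto\sigma'(B_jg+z)$, $g\in H$, have double poles on distinct vertical lines. In case (i), the left side of (8) has triple poles unless $\zeta_j=0$. In case (ii), comparison of poles gives $\omega^g=\sum_i\mu_{i,g}v^i$. □

Assign to the words of $T$ input vectors in $E\times F$, using every pair at least once. This is possible when $|T|\ge Dd$ with $D=3|E||H|$. For $a\in K$, put $f(a)=f^0$. The hidden weights are now fixed, independently of $L$, and

$$v^i\cdot l(u)=y_i(u)\qquad(|u|\le N). \tag{9}$$

Let $\theta_L$ have these hidden weights, output vector $(0,v^L)$ and $c=0$. It has zero training error for $LT$. For small $\eta'$, its error is less than $\eta/2$ on every string.

### 4.3 Results

Let $\mathcal M$ be the affine space of networks in which $R$ and all $p(x)$ have their constructed values and $U=V=0$. On $\mathcal M$, the recurrent state $g(u)$ is the same for every network, however long $u$ is.

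**Lemma 10.** The kernel of $D\Phi(\theta_L)$ is tangent to $\mathcal M$.

**Proof.** Dots denote derivatives along a vector of the kernel. Put

$$I_1(u)=\dot Rg(u)+R\dot g(u)+\dot Ul(u),\qquad I_2(u)=\dot Bg(u)+B\dot g(u)+\dot Vl(u).$$

Then $\dot g(ux)=\sigma'(Rg(u)+p(x))\,(I_1(u)+\dot p(x))$.

*Step 1: the probes detect broken coincidences.* Apart from terms that depend only on $g(u)$ and $x$,

$$\dot o(ux)=\sum_jv^L_j\,\sigma'(B_jg(u)+f_j(x))\,I_2(u)_j.$$

Let $g(u)=g(u')$, with both lengths at most $N-1$. Subtract $\dot o(u'x)=0$ from $\dot o(ux)=0$ for all $x\in T$. Lemmas 9(i) and 8(v) give $I_2(u)=I_2(u')$, that is,

$$B(\dot g(u)-\dot g(u'))+\dot V(l(u)-l(u'))=0. \tag{10}$$

If both lengths are at most $N-2$, apply (10) to $ux$ and $u'x$, whose leaves agree. Since $B$ is injective, $\dot g(ux)=\dot g(u'x)$. Hence $I_1(u)=I_1(u')$, that is,

$$R(\dot g(u)-\dot g(u'))+\dot U(l(u)-l(u'))=0. \tag{11}$$

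*Step 2: feedback from the leaves depends only on the labels.* Let $x,x'\in T$ have $p(x)=p(x')=p$. Put $\Gamma=-B^+\dot V$, where $B^+$ is a left inverse of $B$, and put $Q(u)=\sigma'(Rg(u)+p)$. For $|u|\le1$, equation (10) for $ux,ux'$ gives

$$Q(u)(\dot p(x)-\dot p(x'))=\Gamma(l(ux)-l(ux')). \tag{12}$$

Take $u=\varepsilon$ and $u=t\in T$, and note that $g(t)\ne0=g(\varepsilon)$. Eliminating $\dot p(x)-\dot p(x')$ shows that, for every row $\Gamma_i$,

$$\frac{\Gamma_i\cdot\sigma(f)}{Q(\varepsilon)_{ii}}-\frac{\Gamma_i\cdot\sigma(Bg(t)+f)}{Q(t)_{ii}}$$

is constant on $F$. By Lemma 9(ii), $\Gamma_i\in\mathcal V$. The right side of (12) then vanishes by (9). Thus $\dot p(x)=\varphi(p(x))$ on $T$ for a function $\varphi$ on $E$, and $\dot g(x)=\dot g(x')$.

Now (10) and (11) for $x,x'$ show that $\dot U\sigma(f)$ and $\dot V\sigma(f)$ are constant on $F$. The rows of $\dot U$ and $\dot V$ therefore lie in $\mathcal V$. By (9), there are vectors $z_i$ such that

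$$\begin{pmatrix}\dot U\\ \dot V\end{pmatrix}=\sum_iz_i(v^i)^{\mathsf T},\qquad\begin{pmatrix}\dot U\\ \dot V\end{pmatrix}l(u)=\sum_iy_i(u)z_i\quad(|u|\le N). \tag{13}$$

*Step 3: the ruler fixes the recurrent weights.* Suppose that $x,x''\in T$ and $x'\in\Sigma$ satisfy $p(x'')=R\sigma(p(x))+p(x')$. Then $g(xx')=g(x'')$. All $y_i$ vanish on $x$, $xx'$ and $x''$, because $L_i\subseteq K^+$. By (10) and (13), $\dot g(xx')=\dot g(x'')$. In the notation of Lemma 7, this says

$$\varphi(p(x''))=\psi(p(x))+\dot p(x').$$

For $x'\in T$ this is (5), so $\dot R=0$ and $\varphi=0$. For $x'=a\in K$ and $p(x)=p_*$, it gives $\dot p(a)=0$.

*Step 4: the remaining feedback is zero.* By induction, $\dot g(u)=0$ whenever $|u|\le N$ and all $y_i$ vanish on the proper prefixes of $u$. Take $t_1,t_2\in T$ with $p(t_1)=(\log3)\mathbf e_1$ and $p(t_2)=(\log9)\mathbf e_1$. For $w\in K^+$ we have $g(t_1w)=g(w)+\mathbf e_1/2$, and hence $g(t_1wt_1)=g(wt_2)$.

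If $|w|\le N-4$, then $\dot g$ vanishes on both strings. Equations (10), (11) and (13) give $\sum_i1_{L_i}(w)z_i=0$. By the choice of $N$, all $z_i$ are zero. □

**Lemma 11.** For the constructed hidden weights, the functions $1,h_1,\dots,h_d$ are linearly independent on $\mathcal S$.

**Proof.** Suppose that $c+\omega'\cdot g+\omega\cdot l=0$ on $\mathcal S$. Varying $f(x)$ in one-word strings gives $\omega=\sum\lambda_iv^i$ by Lemma 9(ii). By (9), these strings then give $c+\omega'\cdot\sigma(p)=0$ on $E$. So $c=0$ and $\omega'=0$ by Lemma 7(ii). Finally, $\sum\lambda_iy_i=0$ on $\mathcal S$ forces $\lambda=0$. □

The remaining step is convergence near a manifold of minima, a familiar argument (for example, Fehrman et al., 2020). We give it because we need uniformity in the two rates.

**Proof of Theorem 2.** Let $\mathcal Y$ be the space of vectors indexed by $ux\in\mathcal S$ whose entries depend only on $g(u)$ and $x$. Then $\Phi(\mathcal M)\subseteq\mathcal Y$. By Lemma 8(iii) and (v), variations of the $f(x)$ alone make $\Phi:\mathcal M\to\mathcal Y$ a submersion at $\theta_L$. So $\mathcal Z=\mathcal M\cap\Phi^{-1}(y)$ is a manifold near $\theta_L$. By Lemma 10, its tangent space at $\theta_L$ is the whole kernel of $D\Phi(\theta_L)$.

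Write a nearby point as $\theta=\bar\theta+\nu$, with $\bar\theta\in\mathcal Z$ and $\nu$ normal to $\mathcal Z$. By continuity, $J=D\Phi(\bar\theta)$ is uniformly bounded below on normal vectors. Moreover,

$$\Phi(\theta)-y=J\nu+O(\|\nu\|^2),\qquad|\mathcal S|\,\nabla\mathcal L(\theta)\cdot\nu=\|J\nu\|^2+O(\|\nu\|^3).$$

In a small ball around $\theta_L$, every zero of $\mathcal L$ therefore lies in $\mathcal M$, and

$$C^{-1}\sqrt{\mathcal L}\le\|\nabla\mathcal L\|\le C\sqrt{\mathcal L}. \tag{14}$$

Lemma 11 also bounds the output weights in this ball:

$$\|\theta^{\rm out}-\theta_L^{\rm out}\|\le C\big(\sqrt{\mathcal L}+\|\theta^{\rm hid}-\theta_L^{\rm hid}\|\big). \tag{15}$$

On $\mathcal M$, the output $o(ux)$ is a smooth function of $\theta$ and the bounded vector $g(u)$, which does not depend on $\theta$. We may thus shrink the ball so that each of its networks in $\mathcal M$ has error less than $\eta$ on all of $\Sigma^*$.

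For (a), choose $\alpha_0$ below the inverse of a Lipschitz constant of $\nabla\mathcal L$ on the ball. Take it also so small that a step from the concentric half-ball stays in the ball. While the iterates lie in the half-ball,

$$\mathcal L(\theta_{k+1})\le\mathcal L(\theta_k)-\frac{\alpha'}2\|\nabla\mathcal L(\theta_k)\|^2\le\Big(1-\frac{\alpha'}{2C^2}\Big)\mathcal L(\theta_k).$$

By (14), the total movement of the hidden weights is $O(\sqrt{\mathcal L(\theta_0)})$, uniformly in the rates. Inequality (15) then controls the output weights. So there is an open neighbourhood $\Omega_L$ of $\theta_L$, independent of the rates, from which the iterates never leave the half-ball. Their steps decay geometrically. The limit has zero error, so it lies in $\mathcal M$ and is within $\eta$ of the labels on all strings. Since $\mathcal A$ is finite, one $\alpha_0$ serves every $L$.

For (b), start from the constructed hidden weights and zero output weights. With $\alpha'=0$, (2) is gradient descent for a linear least-squares problem. By Lemma 11, its unique solution is $\theta_L^{\rm out}$, so the run enters $\Omega_L$ after finitely many steps. By continuity, so does every run with nearby initial weights and sufficiently small $\alpha'>0$. Intersect these conditions over $L\in\mathcal A$ and apply (a). □

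**Corollary 12.** Let $L=\{a^nb^n\mid n>0\}$ and $N=6$. Take $d$ and $T$ as in Theorem 2, and use one sufficiently small learning rate. Under any initial distribution with an everywhere positive density, (2) learns $L$ with positive probability. In each such run there is $c_1>0$ such that, for all large $k$, the network $\theta_k$ classifies every string of length at most $c_1k$ correctly.

**Proof.** The first claim follows from Theorems 2 and 5. For the second, $\theta_k$ converges geometrically, while on a bounded set of weights $o(u)$ has Lipschitz constant at most $C^{|u|+1}$. □

### 4.4 Discussion on systematicity

A new word of $T$ brings $d$ free weights but many more equations, because it must agree with its category in every context. The proof uses this surplus. The exact agreement of labels matters, as the next result shows: fitting generic real targets does not have the same effect, even when the network is wide enough to fit them.

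Call a zero of $\mathcal L$ *stable* if the eigenvalues of $J\Lambda J^{\mathsf T}/|\mathcal S|$ are less than 2, where $J=D\Phi$. The limits in Theorem 2 are stable.

**Proposition 13.** Let $L$ be as in Proposition 6. Fix any $d,T,N$ and rates $0<\alpha,\alpha'<1$. For almost every target $y\in\mathbb R^{\mathcal S}$, the initial weights from which (2) converges to a stable zero that is an exact recognizer of $LT$ form a null set.

**Proof.** By Sard's theorem, for almost every $y$ the matrix $J$ is onto at every zero. At a stable zero of this kind, $I-J\Lambda J^{\mathsf T}/|\mathcal S|$ has norm less than 1. The residual therefore contracts, and the iterates converge uniformly, on a complex neighbourhood of $(\theta,y)$. The limit map $\Pi$ is analytic (compare Falconer, 1983). Since $\Pi(\theta,\Phi(\theta))=\theta$, it is locally a submersion and pulls the null set of Proposition 6 back to a null set.

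Countably many such neighbourhoods cover these zeros, and a run converging to one of them enters one of the neighbourhoods. The analytic map $(\theta,y)\mapsto(\theta-\Lambda\nabla\mathcal L,y)$ has Jacobian determinant $1-\alpha\ne0$ at the origin. It and its iterates thus pull null sets back to null sets. Apply Fubini's theorem. □

## 5. Conclusion

The instability of sigmoidal counters does not make them unlearnable. With a sufficiently large sentence-final category and a finite labelled sample, backpropagation carries an open set of SRNs to exact recognizers of a real-time deterministic one-counter language. This holds even when those recognizers have measure zero.

The two components of productivity cooperate in the proof. Recursiveness requires exact relations among the weights, and systematicity supplies enough equations to enforce them.

We have not shown that success is likely under a standard initialization, or that a large category is necessary. The proof also leaves open learning from positive examples alone. For languages that need a full stack, Theorem 2 would apply as soon as they were shown to be admissible.
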